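\documentclass[11pt,reqno]{amsart}
\usepackage{a4wide,amssymb,amsthm,amsmath}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Prob}{\mathbf{P}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Sc}{\mathcal{S}}
\newcommand{\Cc}{\mathcal{C}}
\newcommand{\vt}{\vartheta}
\newcommand{\eps}{\varepsilon}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}

\begin{document}

\title[The null distribution of the multiscale change-point statistic]{The null distribution of the multiscale change-point statistic: second-order term, exact rate and tails}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The change-point estimator SMUCE of Frick, Munk and Sieling is calibrated by a weak limit theorem for a multiscale likelihood ratio statistic in exponential families. That theorem concerns a fixed step function, discards short intervals and gives no rate.

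We keep all intervals and find the leading error term of the limit approximation. It is the same for every exponential family, and it holds uniformly over step functions with values in a compact set and any number of change-points. For a fixed step function, the Kolmogorov distance to the limit is $\exp\{-(\kappa+o(1))(\log n)^{5/12}\}$ with an explicit constant $\kappa\approx2.30$.

We also determine the upper tail of the limit, a question left open by Frick, Munk and Sieling, and its small ball constant. Finally, we prove a tail bound for every sample size and every exponential family, and show that it is sharp up to an absolute constant. Consequently the overestimation and coverage guarantees of SMUCE need neither Gaussian data nor a minimal scale.
\end{abstract}

\maketitle

\section{Introduction}

Let $Y=(Y_1,\dots,Y_n)$ have independent components
\begin{equation}\label{model}
Y_i\sim F_{\vt(i/n)},\qquad i=1,\dots,n,
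\end{equation}
where $\{F_\theta\}_{\theta\in\Theta}$ is a one-parameter exponential family and $\vt$ is a step function with $K$ change-points. Frick, Munk and Sieling \cite{FMS} estimate $K$ by the smallest number of change-points of a step function that passes a multiscale test. The confidence statements attached to their estimator, SMUCE, rest on the null distribution of the test statistic. We ask three questions about this distribution:
\begin{enumerate}
\item[(i)] How far is it from its limit when all scales are used?
\item[(ii)] What are the tails of the limit?
\item[(iii)] Which tail bound holds for all sample sizes and all families?
\end{enumerate}

\subsection{The multiscale statistic and its limit}
Put $s(h)=\sqrt{2\log(e/h)}$. Call an interval $I\subset(0,1]$ \emph{admissible} if $\vt$ is constant on it, and let $T_I$ be the log-likelihood ratio statistic for testing that constant value from the observations in $I$. The statistic and its Brownian counterpart are
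\begin{equation}\label{stat}
T_n(Y,\vt)=\max_I\Big(\sqrt{2T_I}-s(|I|)\Big),\qquad
M_\vt=\sup_I\Big(\frac{|B(I)|}{\sqrt{|I|}}-s(|I|)\Big).
\end{equation}
The maximum runs over admissible intervals with endpoints on the sampling grid, and the supremum over all admissible intervals. Here $B(I)$ is the increment over $I$ of a standard Brownian motion. We write $M$ for $M_\vt$ when $\vt$ is constant, so that $M_\vt\le M$.

Let $T_n(Y,\vt;c_n)$ be the maximum restricted to $|I|\ge c_n$. Theorem 2.1 of \cite{FMS} states that, for fixed $\vt$,
\begin{equation}\label{old}
T_n(Y,\vt;c_n)\xrightarrow{\ D\ }M_\vt\qquad\text{if } c_n\to0\ \text{ and }\ nc_n/\log^3n\to\infty .
\end{equation}
The simulations in \cite{FMS} use the unrestricted statistic, which the theory there covers only for Gaussian data.

\subsection{Second-order term and rate of convergence}
For fixed $q>0$, our main result (Theorem \ref{thm:main}) reads
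\begin{equation}\label{intro:exp}
\frac{\Prob(T_n(Y,\vt)\le q)}{\Prob(M_\vt\le q)}
=1+(1+o(1))\,\frac{\sqrt2}{e\sqrt\pi}\,\frac{\log^2n}{q}\,e^{-q^2/2-q\sqrt{2\log n}} .
\end{equation}
No interval is discarded, and the number and spacing of the change-points are arbitrary. The correction does not depend on the family. It is the contribution to $M_\vt$ of the intervals shorter than $1/n$, which have no counterpart in the data.

The largest error occurs at levels $q$ of order $(\log n)^{-1/12}$. Our expansion is uniform enough to reach these levels, and it yields the Kolmogorov distance $\exp\{-(\kappa+o(1))(\log n)^{5/12}\}$ (Theorem \ref{thm:rate}). The convergence is thus faster than any power of $1/\log n$ and slower than any power of $1/n$, even for Gaussian data.

\subsection{Tail bounds and confidence sets}
Section 2.2 of \cite{FMS} poses the problem of finding tight bounds for the tails of $M$. With $\varphi$ the standard normal density, we show in Theorem \ref{thm:tails} that
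\[
\Prob(M>q)\sim(q+\sqrt2)\,\varphi(q+\sqrt2)\quad(q\to\infty),\qquad
\log\Prob(M\le q)\sim-\frac{12}{e\sqrt{2\pi}}\,q^{-5}\quad(q\downarrow0).
\]
A non-asymptotic bound on the probability of overestimating $K$ is given in \cite{FMS} only in the Gaussian case. Theorem \ref{thm:finite} supplies one for all families. It shows that the worst case of $\Prob(T_n(Y,\vt)>q)$ has exact order $(q+\sqrt2)^2\varphi(q+\sqrt2)$. The consequences for SMUCE are drawn in Section \ref{sec:conf}.

\subsection{Earlier work and related results}
D\"umbgen and Spokoiny \cite{DS} introduced this type of scale calibration and proved that $M$ is finite. Continuity and support of its law are studied in \cite{DPZ}. For non-Gaussian data, the limit theorems known to us for this calibration require a minimal number $r_n$ of observations per interval. The condition is $r_n\gg\log^3n$ in \cite{SMD,FMS}, and $r_n$ is a power of $n$ for the dependent data of \cite{DEV}.

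The closest result is that of K\"onig, Munk and Werner \cite{KMW}, who treat exponential families in any dimension under $r_n\gg\log^{12}n$. They couple the restricted statistic to a discrete Gaussian one with error $O_{\Prob}((\log^{12}n/r_n)^{1/10})$. This bound does not cover the passage from the discrete Gaussian statistic to the limit. K\"ohne and Mies \cite{KM} show that the unrestricted statistic can diverge for sub-Gaussian noise if standardized sums replace likelihood ratios. They change the calibration and obtain convergence of the upper part of the distribution. For the uncalibrated scan, which has extreme value limits, see \cite{SV,Kab,KW}.

That square roots of log-likelihood ratios have sub-Gaussian tails, and can therefore be calibrated by a union bound over a sparse set of intervals, is an idea we take from \cite{RW,WP}. Merely removing $c_n$ from \eqref{old} needs little more than this. For \eqref{intro:exp} it is not enough, since on the shortest intervals it gives a bound of the same order as the correction term itself. Our Brownian calculations start from the local tail asymptotics of Chan and Lai \cite{CL}, whose Example 2.10 treats a related boundary on scales bounded away from zero. Optimal detection conditions for other change-point procedures are the subject of \cite{VFLR,JW} and are not pursued here.

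\section{Theory}

We first state the results on the null distribution and then apply them to SMUCE. The proofs are in the supplement.

\subsection{Notation and model}
As in \cite{FMS}, the densities are $f_\theta(x)=\exp(\theta x-\psi(\theta))$, and the family is regular and minimal. Thus the natural parameter space $\Theta$ is an open interval, the mean $\mu=\psi'$ is strictly increasing, and the variance $v=\psi''$ is positive. The Kullback--Leibler divergence is
\begin{equation}\label{KL}
D(\theta'\|\theta)=\int_\theta^{\theta'}(t-\theta)v(t)\,dt .
\end{equation}
Let $\Sc$ be the set of step functions $\vt=\sum_{k=0}^K\theta_k\mathbf 1_{(\tau_k,\tau_{k+1}]}$ with $0=\tau_0<\dots<\tau_{K+1}=1$ and $\theta_k\ne\theta_{k+1}$. Let $\Sc_n$ consist of those with all $n\tau_k$ integers. Every model \eqref{model} is generated by a member of $\Sc_n$. We use left-continuous functions so that $Y_i$ belongs to the cell $((i-1)/n,i/n]$. The right-continuous convention of \cite{FMS} amounts to moving change-points by at most $1/n$.

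A \emph{grid interval} is a union of consecutive cells. If $\overline Y_I$ is the mean of its observations, then
\[
T_I(\theta)=n|I|\,J(\overline Y_I,\theta),\qquad
J(z,\theta)=\sup_{\theta'\in\Theta}\{(\theta'-\theta)z-\psi(\theta')+\psi(\theta)\}.
\]
In \eqref{stat}, $T_I$ is evaluated at the value of $\vt$ on $I$. We abbreviate $T_n=T_n(Y,\vt)$ when $\vt$ is the true function, and put $G_\vt(q)=\Prob(M_\vt\le q)$.

\subsection{Asymptotic null distribution on all scales}
Define
\[
Q_n=\big[(\log n)^{-1/6},(\log n)^{1/4}\big],\qquad
\Lambda_n(q)=\frac{\sqrt2}{e\sqrt\pi}\,\frac{\log^2n}{q}\,e^{-q^2/2-q\sqrt{2\log n}} .
\]

\begin{thm}[Second-order expansion]\label{thm:main}
Let $\Theta_0\subset\Theta$ be a compact interval. There is a sequence $\eta_n\to0$, depending only on the family and on $\Theta_0$, such that for all large $n$, all $\vt\in\Sc_n$ with values in $\Theta_0$ and all $q\in Q_n$,
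\[
\left|\frac{\Prob(T_n\le q)}{G_\vt(q)}-1-\Lambda_n(q)\right|\le\eta_n(1+q)\Lambda_n(q).
\]
\end{thm}

The theorem applies in particular to Gaussian data. Hence, at fixed $q>0$, simulating $T_n$ from $n$ Gaussian observations with the same change-points approximates the null distribution in any family with error $o(\Lambda_n(q))$. This is of smaller order than the error of the limit law.

\begin{thm}[Exact rate]\label{thm:rate}
For every family and every fixed $\vt\in\Sc$,
\[
\sup_{q\in\R}\big|\Prob(T_n\le q)-G_\vt(q)\big|=\exp\big\{-(\kappa+o(1))(\log n)^{5/12}\big\},
\qquad \kappa=\frac65\Big(\frac{240}{e\sqrt\pi}\Big)^{1/6}.
\]
\end{thm}

Both theorems hold, with the same proofs, for $T_n(Y,\vt;c_n)$ when $nc_n\le\log^7n$. They also give \eqref{old} for every sequence $c_n\to0$. Indeed, for fixed $c>0$ we eventually have $T_n(Y,\vt;c)\le T_n(Y,\vt;c_n)\le T_n$. By Donsker's theorem the left side converges to the supremum in \eqref{stat} over $|I|\ge c$, which increases to $M_\vt$ as $c\downarrow0$.

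\subsection{Tails of the limit and a finite-sample inequality}

\begin{thm}[Tails of the limit]\label{thm:tails}\
\begin{enumerate}
\item[(a)] As $q\to\infty$, $\Prob(M>q)\sim(q+\sqrt2)\varphi(q+\sqrt2)$.
\item[(b)] For every $\vt\in\Sc$, $\lim_{q\downarrow0}q^5\log G_\vt(q)=-\gamma$, where $\gamma=12/(e\sqrt{2\pi})$.
\end{enumerate}
\end{thm}

\begin{thm}[Sharp finite-sample bound]\label{thm:finite}
There are absolute constants $0<c_*<C_*<\infty$ such that, for all $q\ge0$,
\[
c_*(q+\sqrt2)^2e^{-(q+\sqrt2)^2/2}\le\sup\Prob(T_n>q)\le C_*(q+\sqrt2)^2e^{-(q+\sqrt2)^2/2}.
\]
The supremum is over all regular minimal exponential families, all $n\ge1$ and all $\vt\in\Sc_n$.
\end{thm}

For Gaussian data, $T_n$ is stochastically smaller than $M$ for every $n$ \cite[Theorem 2.4]{FMS}. The last two theorems show that this does not extend to all families, even if a constant factor in the tail probability is allowed.

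\subsection{Number of change-points and confidence sets}\label{sec:conf}
Let $\hat K(q)$ be the least number of change-points of a function $g\in\Sc_n$ with $T_n(Y,g)\le q$, and let $\Cc(q)$ be the set of functions attaining it. SMUCE maximizes the likelihood over $\Cc(q)$. On the event $\{T_n\le q\}$ the true function is feasible, so $\hat K(q)\le K$. The $(1-\alpha)$-quantile $q_{1-\alpha}$ of $M$ is positive by Theorem \ref{thm:tails}(b), and $G_\vt(q_{1-\alpha})\ge1-\alpha$. Theorems \ref{thm:finite} and \ref{thm:main} therefore give the following.

\begin{cor}[Overestimation bounds]\label{cor:over}
For every family, every $n$, every $\vt\in\Sc_n$ and every $q\ge0$,
\[
\Prob(\hat K(q)>K)\le\Prob(T_n>q)\le C_*(q+\sqrt2)^2e^{-(q+\sqrt2)^2/2}.
\]
Given the family, a compact interval $\Theta_0\subset\Theta$ and $\alpha\in(0,1)$, there is $n_0$ such that for $n\ge n_0$ and all $\vt\in\Sc_n$ with values in $\Theta_0$,
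\[
\Prob(\hat K(q_{1-\alpha})>K)\le\Prob(T_n>q_{1-\alpha})\le\alpha-\tfrac12(1-\alpha)\Lambda_n(q_{1-\alpha})<\alpha .
\]
\end{cor}

A deterministic version of the underestimation argument in \cite{FMS} turns these into coverage bounds. Let $\lambda$ be the smallest segment length and $\Delta$ the smallest absolute jump of $\vt$.

\begin{cor}[Coverage]\label{cor:cover}
Let $\vt\in\Sc_n$ take values in a compact interval $\Theta_0\subset\Theta$, let $v_0=\min_{\Theta_0}v$ and let $q\ge0$. Suppose that an integer $1\le r\le n\lambda/2$ satisfies
\begin{equation}\label{signal}
\Delta\sqrt{v_0r}>4\big(q+s(r/n)\big).
\end{equation}
On the event $\{T_n\le q\}$ we then have $\hat K(q)=K$, and the change-points of every member of $\Cc(q)$ satisfy $\max_k|\hat\tau_k-\tau_k|<r/n$. In particular, $\Prob(\vt\in\Cc(q))=\Prob(T_n\le q)$.
\end{cor}

For fixed $\Delta$ and $q$, one can take $r$ of order $\log n$. So the nominal level and the localization rate $\log n/n$ hold together in every family, and segments with a sufficiently large multiple of $\log n$ observations are allowed. For non-Gaussian data the guarantees of \cite{FMS} are limited by $c_n\gg\log^3n/n$.

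\section{Discussion}

\subsection{The roles of the different scales}
The upper tail of $M$ comes from intervals of length $1-O(1/q)$. The small ball probability comes from intervals with $\log(1/|I|)$ of order $q^{-2}$. The correction $\Lambda_n(q)$ is spread over about $\sqrt{\log n}/q$ dyadic scales below $1/n$. The family matters only on $O(\log\log n)$ dyadic scales above $1/n$, and Lemma \ref{lem:short} shows that their contribution is negligible.

\subsection{Limitations}
We have not evaluated $C_*$, and we give no rate for $\eta_n$. The relative error in \eqref{intro:exp} may decay slowly, so the formula is not meant to replace simulation at moderate sample sizes. The constant in \eqref{signal} is not claimed to be optimal.

\section{Supplement: proofs}

Throughout, $L=\log n$ and $X(I)=B(I)/\sqrt{|I|}$. The letters $c,C$ denote positive constants that may change from line to line. An interval is a \emph{violation} if its term in \eqref{stat} exceeds $q$. We often use
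\begin{equation}\label{sfacts}
e^{-(q+s(h))^2/2}=\frac he\,e^{-q^2/2-qs(h)},\qquad
\frac{ds}{d\log h}=-\frac1s,\qquad
s(1-y)\ge\sqrt2+\frac y{\sqrt2}.
\end{equation}
The inequality follows from $hs(h)\le\sqrt2$, and it is an equality up to $O(y^2)$ as $y\to0$.

\subsection{Large deviation estimates}

Let $x\ge1$ and $d\ge0$. Consider a nonempty set $\mathcal B$ of admissible grid intervals, each with at least $4dx$ observations. Suppose that their left endpoints differ by at most $d/n$, and so do their right endpoints. Let $m$ be the largest number of observations in a member of $\mathcal B$. The intersection of all members contains at least $m-2d\ge m/2$ observations. Hence all members lie in one segment, on which $\vt$ has the value $\theta$, say.

Let $E^\pm$ be the event that some $I\in\mathcal B$ has $T_I>x$ and $\pm(\overline Y_I-\mu(\theta))>0$. Put $D^+(\theta)=\sup_{\theta'>\theta}D(\theta'\|\theta)$.

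\begin{lem}\label{lem:cluster}
If $x/m\ge D^+(\theta)$, then $\Prob(E^+)=0$. Otherwise let $\theta'>\theta$ solve $D(\theta'\|\theta)=x/m$. Then
\begin{enumerate}
\item[(a)] $\Prob(E^+)\le7e^{-x}$;
\item[(b)] $\Prob(E^+)\le Cx^{-1/2}e^{-x}$ if $\theta$ and $\theta'$ lie in a compact interval $\Theta_1\subset\Theta$, where $C$ depends only on the family and $\Theta_1$.
\end{enumerate}
The symmetric statements hold for $E^-$.
\end{lem}

\begin{proof}
The function $J(\cdot,\theta)$ is lower semicontinuous and nondecreasing to the right of $\mu(\theta)$, and $J(\mu(t),\theta)=D(t\|\theta)$. By regularity, $\overline Y_I$ lies almost surely in the closure of $\mu(\Theta)$. An interval causing $E^+$ therefore has $x/m<J(\overline Y_I,\theta)\le D^+(\theta)$. This proves the first claim. In the remaining case it shows that $\overline Y_I>\mu(\theta')$.

Let $Z_I$ be the sum of $\log(f_{\theta'}/f_\theta)(Y_i)$ over the observations in $I$. For an interval causing $E^+$,
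\[
Z_I>n|I|D(\theta'\|\theta)\ge(m-2d)x/m\ge x-\tfrac12 .
\]
We have $Z_I\le Z_0+Z_1+Z_2$ for all $I\in\mathcal B$. Here $Z_0$ is the sum over the intersection. The variables $Z_1,Z_2\ge0$ are the maximal partial sums over the at most $d$ observations of $\bigcup\mathcal B$ to its left and to its right, counted outwards. These three variables are independent.

Now $N^*=e^{Z_1}$ is the maximum of a likelihood ratio martingale started at $1$. Its last value $N$ satisfies $\E N\log N\le dx/m\le1/4$. Doob's inequality and $a\log b\le a\log a+b/e$ give
\[
\E N^*\le1+\E(N\log N^*)\le\tfrac54+\E N^*/e .
\]
Thus $\E e^{Z_1}<2$, and likewise $\E e^{Z_2}<2$. Since $\Prob(Z_0>z)\le e^{-z}$ for all real $z$, we get $\Prob(E^+)\le4e^{1/2-x}$. This proves (a).

For (b), a change of measure and the Berry--Esseen theorem give, for all real $z$,
\[
\Prob(Z_0>z)=\E_{\theta'}\big(e^{-Z_0};Z_0>z\big)\le2e^{-z}\sup_t\Prob_{\theta'}(t<Z_0\le t+1)
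\le Ce^{-z}\Big(\frac1{(\theta'-\theta)\sqrt m}+\frac1{\sqrt m}\Big).
\]
By \eqref{KL}, $x/m\le C(\theta'-\theta)^2\le C$. The last bound is therefore at most $Cx^{-1/2}e^{-z}$, and we conclude as before.
\end{proof}

\begin{lem}\label{lem:octave}
Let $q\ge0$, $0<h\le1$ and $u=q+s(h)$, and let $W$ be an interval of length $w\ge h$. The probability that some admissible grid interval with left endpoint in $W$ and length in $(h/2,h]$ is a violation is at most $Cwu^4e^{-q^2/2-qs(h)}$, with $C$ absolute.
\end{lem}

\begin{proof}
Such a violation has $T_I>x:=u^2/2\ge1$. Cut the range of the pair (left endpoint, length) into at most $Cx^2w/h$ squares of side $\delta=h/(16x)$. Lemma \ref{lem:cluster}(a) applies to each square with $d=2n\delta$. Add the bounds and use \eqref{sfacts}.
\end{proof}

On the shortest intervals we need a bound of smaller order. Put
\[
\rho=e^{-q^2/2-q\sqrt{2L}}.
\]

\begin{lem}\label{lem:short}
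Let $W$ have length $w\ge L^8/n$. The probability that some admissible grid interval with left endpoint in $W$ and at most $L^8$ observations is a violation is $o(wL^2\rho)$. This is uniform in $W$, in $0\le q\le L^{1/4}$ and in $\vt\in\Sc_n$ with values in $\Theta_0$.
\end{lem}

\begin{proof}
We treat upward deviations; downward ones are symmetric. Put $x_m=(q+s(m/n))^2/2$. Uniformly for $1\le m\le L^8$ we have $q(s(m/n)-\sqrt{2L})\to0$. So, for large $n$,
\[
x_m=(1+o(1))L,\qquad e^{-x_m}\le m\rho/n .
\]
Fix $t_1\in\Theta$ with $t_1>\max\Theta_0$. Put $y_0=\min_{\theta\in\Theta_0}D(t_1\|\theta)>0$ and $C_1=2/y_0$.

For intervals with more than $C_1L$ observations, repeat the proof of Lemma \ref{lem:octave}. In every square $x/m\le y_0$, hence $\theta'\le t_1$, and Lemma \ref{lem:cluster}(b) applies. There are $O(\log L)$ dyadic ranges of lengths, so these intervals contribute $O(wL^{3/2}\rho\log L)$.

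The remaining intervals are treated one at a time, with $d=0$. Fix $\eps>0$. For $t\ge t_1$, the integrands in \eqref{KL} for different $\theta\in\Theta_0$ are within a constant factor of each other. Their integrals up to $\sup\Theta$ thus either all diverge, uniformly, or all converge, uniformly. Accordingly there is $t_2\in\Theta$, $t_2\ge t_1$, such that
\[
\inf_{\theta\in\Theta_0}D(t_2\|\theta)\ge2/\eps
\qquad\text{or}\qquad
\sup_{\theta\in\Theta_0}\big(D^+(\theta)-D(t_2\|\theta)\big)\le\eps .
\]
Fix a left endpoint, which determines $\theta$. Call $m\le C_1L$ \emph{exceptional} if
\[
D(t_2\|\theta)\le x_m/m<D^+(\theta).
\]
In the first case an exceptional $m$ is at most $\eps L$. In the second, $m/L$ is confined to an interval of length $\eps/y_0^2+o(1)$. So for large $n$ there are at most $C\eps L$ exceptional values, with $C$ independent of $\eps$.

By Lemma \ref{lem:cluster}(a), each exceptional value contributes at most $7C_1L\rho/n$. Every other value contributes zero or has $\theta'\le t_2$, and then contributes at most $C_\eps L^{1/2}\rho/n$ by part (b). Summing over $m$ and over at most $2nw$ left endpoints gives $wL^2\rho(C\eps+C_\eps L^{-1/2})$. Since $\eps$ is arbitrary, the lemma follows.
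\end{proof}

\subsection{Proof of Theorem \ref{thm:finite}}
Put $u=q+\sqrt2$.

\emph{Upper bound.} By enlarging $C_*$ we may assume $q\ge1$. Apply Lemma \ref{lem:octave} with $h=2^{-j}$, $j\ge1$. The intervals of length at most $1/2$ contribute at most
\begin{equation}\label{halves}
C\sum_{j\ge1}(q+s(2^{-j}))^4e^{-q^2/2-qs(2^{-j})}\le Cq^4e^{-q^2/2-qs(1/2)}\le Ce^{-u^2/2},
\end{equation}
because $s(1/2)>\sqrt2$.

For the longer intervals let $\delta=1/(16u^2)$, and let $k\ge0$ satisfy $k\delta<1/2$. Those with length in $(1-(k+1)\delta,1-k\delta]$ have left endpoint below $(k+1)\delta$, so $k+1$ squares of side $\delta$ cover them. A violation among them has $T_I>x_k:=(q+s(1-k\delta))^2/2$. By \eqref{sfacts} and $s(1/2)<2$,
\[
u^2/2+uk\delta/\sqrt2\le x_k\le u^2 .
\]
Lemma \ref{lem:cluster}(a), with $d=2n\delta$, bounds their total contribution by
\[
14e^{-u^2/2}\sum_{k\ge0}(k+1)e^{-k/(16\sqrt2u)}\le Cu^2e^{-u^2/2}.
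\]

\emph{Lower bound.} For bounded $q$ a single Gaussian observation suffices, so let $q$ be large. Take $n=\lceil u^2\rceil$, the gamma family with shape $a$, and $\vt\equiv-1$, which means unit rate. Then $J(z,-1)=z-a-a\log(z/a)$, and so
\[
T_I\ge n|I|\Big(\min_{i/n\in I}(-a\log Y_i)-a+a\log a\Big).
\]
As $a\downarrow0$, the variables $-a\log Y_i$ converge in law to independent standard exponential variables $\zeta_i$. By the portmanteau theorem,
\begin{equation}\label{gamma}
\liminf_{a\downarrow0}\Prob(T_n>q)\ge
\Prob\Big(\min_{i/n\in I}\zeta_i>t_I\text{ for some grid interval }I\Big),\qquad t_I=\frac{(q+s(|I|))^2}{2n|I|}.
\end{equation}
Note that $t_I>1/4$. For integers $1\le k,l\le u$, let $I=(k/n,1-l/n]$ and consider the event
\[
\Big\{\min_{i/n\in I}\zeta_i>t_I,\quad \zeta_k\le\tfrac14,\quad \zeta_{n-l+1}\le\tfrac14\Big\}.
\]
On this event, $I$ is the maximal run of values above $1/4$ around the central index. The events are therefore disjoint. Since $s(|I|)\le\sqrt2+C/u$, each has probability
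\[
(1-e^{-1/4})^2e^{-(q+s(|I|))^2/2}\ge ce^{-u^2/2}.
\]
Hence the right side of \eqref{gamma} is at least $cu^2e^{-u^2/2}$. \qed

\subsection{Estimates for Brownian motion}
Identify an interval $(t_1,t_2]$ with the point $(t_1,t_2)$, and let $B$ be defined on the whole line. Besides the Borell--TIS inequality we use two published results.

The first is the Gaussian correlation inequality \cite{Roy}: a centred Gaussian measure satisfies $\Prob(A\cap A')\ge\Prob(A)\Prob(A')$ for closed symmetric convex sets $A,A'$. By monotone limits, it applies to countably many events of the form ``no violation in a given set of intervals''.

The second is \cite[Theorem 2.1 and Example 2.2]{CL}. Let $R$ be a bounded Jordan measurable set of positive area on which $t_2-t_1$ is bounded away from zero. As $u\to\infty$,
\begin{equation}\label{CL}
\Prob\Big(\sup_R|X|>u\Big)\sim\frac12u^3\varphi(u)\iint_R\frac{dt_1\,dt_2}{(t_2-t_1)^2}.
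\end{equation}
The same holds for squares $R=R_u$ of side $\delta_u$ with $\delta_u\to0$ and $u^2\delta_u\to\infty$, uniformly over positions in a compact subset of $\{t_1<t_2\}$. The result in \cite{CL} is one-sided, with factor $1/4$. To pass to \eqref{CL}, note that $X(I)-X(I')$ has variance at most $2$. By Borell--TIS, both signs occur with probability at most $e^{-(u-C)^2}$, which is negligible.

By \eqref{CL} and scaling, the Brownian version of Lemma \ref{lem:octave} holds with the better bound
\begin{equation}\label{Boct}
Cw\,(q+s(h))^3e^{-q^2/2-qs(h)} .
\end{equation}

The next lemma uses the density representation behind the anti-concentration inequality of \cite{CCK}.

\begin{lem}\label{lem:anti}
Let $V=\sup_i(Z_i-s_i)$, where $(Z_i)$ is a countable centred Gaussian family with unit variances and $0\le s_i\le s^*$. For $0\le q_1<q_2$,
\[
\Prob(q_1<V\le q_2)\le(q_2-q_1)(q_2+s^*+1)\,\Prob(V>q_1).
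\]
\end{lem}

\begin{proof}
By monotone limits we may take the family finite. After deleting redundant terms, no two variables have correlation $1$. Then $V$ has density $f(q)=\sum_i\varphi(q+s_i)p_i(q)$, where
\[
p_i(q)=\Prob\big(Z_j-r_{ij}Z_i\le(1-r_{ij})q+s_j-r_{ij}s_i\ \text{ for all }j\ne i\big),\qquad r_{ij}=\E Z_iZ_j .
\]
Each $p_i$ is nondecreasing. Hence $f(q+z)\ge f(q)\varphi(q+s^*+z)/\varphi(q+s^*)$ for $z\ge0$. Integrating in $z$ and using Mills' ratio gives $f(q)\le(q+s^*+1)\Prob(V>q)$ for $q\ge0$. Now integrate over $(q_1,q_2]$.
\end{proof}

We also need to separate long intervals from short ones. Given a mesh $\omega\le1$, write $B=B_{\rm lin}+B_{\rm br}$, where $B_{\rm lin}$ interpolates $B$ linearly between the multiples of $\omega$. The two parts are independent. Take an independent copy $(B'_{\rm lin},B'_{\rm br})$. Then
\[
\hat B=B_{\rm lin}+B'_{\rm br}\qquad\text{and}\qquad\tilde B=B'_{\rm lin}+B_{\rm br}
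\]
are independent Brownian motions. Denote their standardized increments by $\hat X$ and $\tilde X$. A union bound over the bridges and slopes of the mesh cells shows that, with probability at least $1-C\omega^{-1}e^{-cx^2}$,
\begin{equation}\label{split}
|X(I)-\hat X(I)|\le x\sqrt{\omega/|I|},\qquad|X(I)-\tilde X(I)|\le x\sqrt{|I|/\omega}\qquad\text{for all }I\subset(0,1].
\end{equation}

Let $M_\vt[a,b]$ be the supremum in \eqref{stat} restricted to $a\le|I|\le b$. With $c_0=1/(2e\sqrt{2\pi})$ and $u=q+s(h)$, put
\[
g_q(h)=\frac{u^3\varphi(u)}{2h}=c_0u^3e^{-q^2/2-qs(h)}
\]
and
\begin{equation}\label{Lambda}
\Lambda(a,b;q)=\int_a^bg_q(h)\frac{dh}h=c_0e^{-q^2/2}\int_{s(b)}^{s(a)}z(q+z)^3e^{-qz}\,dz .
\end{equation}

\begin{lem}\label{lem:void}
Let $b\to0$ and $\sigma=s(b)$. The following hold uniformly in $0<q\le\sqrt\sigma$.
\begin{enumerate}
\item[(a)] For all $\vt\in\Sc$,
\[
\Prob(M_\vt[0,b]\le q)\ge\exp\{-(1+o(1))\Lambda(0,b;q)\}.
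\]
\item[(b)] Fix $A>1$ and define $a$ by $s(a)=A\sigma$. Uniformly over $\vt\in\Sc$ with $(K+1)b\le\sigma^{-2}$,
\[
\Prob(M_\vt[a,b]\le q)\le\exp\{-(1-o(1))\Lambda(a,b;q)\}.
\]
\end{enumerate}
\end{lem}

\begin{proof}
Until Step 3 we allow $q\le2\sqrt\sigma$. For $h\le b$ and large $\sigma$,
\begin{equation}\label{flat}
\Big|\frac{d\log g_q(h)}{d\log h}\Big|\le3\sigma^{-1/2}.
\end{equation}
Fix a small $\eps>0$. A \emph{box} consists of the intervals with left endpoint in $[kh,(k+1)h]$ and length in $[h,(1+\eps)h]$, where $k$ is an integer and $h=b(1+\eps)^{-i}$, $i\ge1$. The corresponding \emph{reduced box} has the ranges $[kh,(k+1-\eps)h]$ and $[h,(1+\eps-\eps^2)h]$.

By scaling and stationarity, the field $X$ has the same law on all boxes, and likewise on all reduced boxes. Apply \eqref{CL} at the least and the greatest threshold $q+s(|I|)$ in the box, and use \eqref{flat}. For large $\sigma$, the probability of a violation in a box, or in its reduced version, is then
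\begin{equation}\label{box}
(1+O(\eps))\,h\,\Lambda(h,(1+\eps)h;q).
\end{equation}
These probabilities tend to zero uniformly.

For (a), cover the intervals of length at most $b$ by at most $1+1/h$ boxes for each $h$. The Gaussian correlation inequality and \eqref{box} give the lower bound $\exp\{-(1+C\eps)\Lambda(0,b;q)\}$. This proves (a). Part (b) takes three steps.

\emph{Step 1: one window.} Fix $\beta\ge1$. Consider a range of lengths $[h\sigma^{-\beta},h]\subset[a,b]$, and write $\Lambda'=\Lambda(h\sigma^{-\beta},h;q)$. Take a window of length $w=\sigma h$ inside a segment of $\vt$. Keep the reduced boxes all of whose intervals lie in the window and have length in this range. By \eqref{flat} and \eqref{box}, their violation probabilities sum to at least $(1-C\eps)w\Lambda'$. There are at most $C_\eps\sigma^{\beta+1}$ such boxes. Each has probability at least $c_\eps\sigma^{-\beta}e^{-u^2/2}$, where $u=q+s(h)\ge\sigma$.

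For $I$ and $I'$ in distinct reduced boxes, the correlation $|I\cap I'|/\sqrt{|I||I'|}$ lies in $[0,r]$ for some $r=r(\eps)<1$. Apply Borell--TIS to $\pm X(I)\pm X(I')$. Two given reduced boxes both contain a violation with probability at most
\[
4\exp\{-(u-C)^2/(1+r)\}.
\]
Since $1+r<2$, the sum of these bounds over all pairs is negligible compared with the probability of one box. By Bonferroni's inequality, the window contains a violation with probability at least $(1-C\eps)w\Lambda'$.

\emph{Step 2: one range of lengths.} The segments contain at least $1/w-(K+1)\ge(1-1/\sigma)/w$ disjoint windows. The increments in different windows are independent, so
\begin{equation}\label{range}
\Prob(M_\vt[h\sigma^{-\beta},h]\le q)\le\exp\{-(1-C\eps)\Lambda'\}.
\end{equation}

\emph{Step 3: all ranges.} Put $h_i=b\sigma^{-i(\beta+32)}$ and $M^{(i)}=M_\vt[h_i\sigma^{-\beta},h_i]$. Let $i=0,\dots,N-1$ index the ranges contained in $[a,b]$. Then $N\le A^2\sigma^2$.

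For $i<N-1$, use \eqref{split} with $\omega=h_i\sigma^{-\beta-16}\ge a$ and $x=\sigma^4$. Replacing $B$ by $\hat B$ changes $M^{(i)}$ by at most $\sigma^{-4}$. Replacing $B$ by $\tilde B$ changes $\max_{i'>i}M^{(i')}$ by at most the same amount. The exceptional probability is at most $Ce^{A^2\sigma^2/2-c\sigma^8}$. Since $\hat B$ and $\tilde B$ are independent, induction on $i$ gives
\begin{equation}\label{prod}
\Prob(M_\vt[a,b]\le q)\le\prod_{i<N}\Prob\big(M^{(i)}\le q+N\sigma^{-4}\big)+e^{-\sigma^7}.
\end{equation}
Raising $q$ by $N\sigma^{-4}=O(\sigma^{-2})$ changes $g_q$ on $[a,b]$ by a factor $1+o(1)$. By \eqref{flat}, the $N$ ranges carry a fraction $\beta/(\beta+32)-o(1)$ of $\Lambda:=\Lambda(a,b;q)$. So \eqref{range} bounds the product by
\[
\exp\Big\{-(1-C\eps)\frac\beta{\beta+32}\Lambda\Big\}.
\]
Finally, \eqref{Lambda} gives $e^{-C\sigma^{3/2}}\le\Lambda\le C\sigma^5$, with $C$ depending on $A$. The last term in \eqref{prod} is therefore $o(\Lambda e^{-\Lambda})$, and including it changes the exponent by $o(\Lambda)$. Let $\eps\to0$ and $\beta\to\infty$.
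\end{proof}

\subsection{Proof of Theorem \ref{thm:tails}}
(a) Put $u=q+\sqrt2$. By \eqref{Boct} and the summation in \eqref{halves}, intervals of length at most $1/2$ contribute $O(\varphi(u))$. Write the others as $(y_1,1-y_2]$. Fix $\eps>0$ and cover the triangle $\{y_1,y_2\ge0,\ y_1+y_2<1/2\}$ by squares $R_{kl}$ of side $\eps/u$ with lower left corners $(k,l)\eps/u$.

By \eqref{sfacts}, the threshold on $R_{kl}$ is at least $u+(k+l)\eps/(\sqrt2u)$, a number in $[u,u+1]$. The weight $|I|^{-2}$ in \eqref{CL} is bounded on all squares and tends to $1$ for fixed $k,l$. A union bound and dominated convergence give
\[
\limsup_{q\to\infty}\frac{\Prob(M>q)}{u\varphi(u)}\le\frac{\eps^2}2\sum_{k,l\ge0}e^{-(k+l)\eps/\sqrt2}.
\]
The right side tends to $1$ as $\eps\to0$.

Conversely, fix $N$ and keep the squares with $k,l<N$. Apply \eqref{CL} at level $u$ to each of them and to their union, which is again a square. The sum of the individual probabilities exceeds the probability of the union by $o(u\varphi(u))$. So the probability that $|X|$ exceeds $u$ in two or more of these squares is $o(u\varphi(u))$. The threshold on $R_{kl}$ lies between $u$ and $u+((k+l+2)\eps/\sqrt2+o(1))/u$. Bonferroni's inequality now gives
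\[
\liminf_{q\to\infty}\frac{\Prob(M>q)}{u\varphi(u)}\ge\frac{\eps^2}2\sum_{0\le k,l<N}e^{-(k+l+2)\eps/\sqrt2}.
\]
Let $N\to\infty$ and then $\eps\to0$.

(b) Given $\eps\in(0,1)$, fix $b$ so small that the $o(1)$ in Lemma \ref{lem:void}(a) is at most $\eps$. For $q\le1$, the Gaussian correlation inequality gives
\[
G_\vt(q)\ge\Prob(M[b,1]\le0)\,\exp\{-(1+\eps)\Lambda(0,b;q)\}.
\]
The first factor is positive, since $\sup_{[0,1]}|B|$ can be arbitrarily small with positive probability. By \eqref{Lambda}, $q^5\Lambda(0,b;q)\to24c_0=\gamma$ as $q\downarrow0$.

For the other direction use Lemma \ref{lem:void}(b) with $\sigma=\eps/q$ and $A=\eps^{-2}$. It gives
\[
\limsup_{q\downarrow0}q^5\log G_\vt(q)\le-c_0\int_\eps^{1/\eps}z^4e^{-z}\,dz .
\]
Let $\eps\to0$ in both bounds. \qed

\subsection{Proof of Theorem \ref{thm:main}}
All estimates are uniform in $q\in Q_n$ and in $\vt$. A supremum over an empty set is $-\infty$, and two such suprema are regarded as having difference zero. We have $L^2\rho\to0$ and $\Lambda_n(q)=4c_0L^2\rho/q\to0$. Moreover, Theorem \ref{thm:tails}(b) gives
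\begin{equation}\label{notsmall}
G_\vt(q)\rho\ge\Prob(M\le L^{-1/6})\,\rho\ge e^{-CL^{5/6}}=n^{-o(1)} .
\end{equation}
We shall show that $M_\vt$ is nearly distributed as the maximum of $T_n$ and an independent Brownian supremum over very short intervals.

\emph{Step 1: coupling.} Let $\xi_i$ be $Y_i$ standardized to mean zero and variance one. By compactness of $\Theta_0$, there is $t>0$ with $t\,\E|\xi_i|^3e^{t|\xi_i|}\le1$ for all $i$. Under this condition, Sakhanenko's theorem \cite{Sak} provides a coupling with independent standard normal variables $Z_i$ such that
\[
\E\exp\Big(ct\max_{k\le n}\Big|\sum_{i\le k}(\xi_i-Z_i)\Big|\Big)\le1+t\sqrt n ,
\]
with $c$ absolute. Construct $B$ with increments $Z_i/\sqrt n$ over the cells and with bridges independent of $(Y,Z)$. Let $\tilde B$ be as in \eqref{split} with $\omega=1/n$. Then $\tilde B$ is independent of $Y$. On an event $\Omega$ of probability at least $1-n^{-2}$, for all $k\le n$ and $I\subset(0,1]$,
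\[
\Big|\sum_{i\le k}(\xi_i-Z_i)\Big|\le CL,\qquad
|B(I)|\le C\sqrt{L\max(|I|,1/n)},\qquad
|X(I)-\tilde X(I)|\le C\sqrt{Ln|I|}.
\]

For an integer $j$, let $U_j$, $M_j$ and $\tilde M_j$ be the statistics \eqref{stat} for $Y$, $B$ and $\tilde B$, restricted to $2^{j-1}<n|I|\le2^j$. Write $M_{>j}=\sup_{i>j}M_i$, and so on. Put
\[
j_0=\lfloor8\log_2L\rfloor,\qquad j_1=\lfloor\tfrac14\log_2n\rfloor,\qquad j_2=\lfloor\tfrac12\log_2n\rfloor,\qquad\eps_n=n^{-1/9}.
\]
We claim that on $\Omega$, with $\delta_j=CL2^{-|j|/2}$,
\begin{equation}\label{close}
|U_j-M_j|\le\delta_j\quad(j>j_0),\qquad|\tilde M_j-M_j|\le\delta_j\quad(j<-j_0).
\end{equation}
The second bound is immediate. For the first, take an admissible grid interval with $m>2^{j_0}$ observations. The mean $\bar\xi_I$ of its standardized observations is $O(\sqrt{L/m})$. Taylor expansion of $J(\cdot,\theta)$, uniformly in $\theta\in\Theta_0$, gives
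\begin{equation}\label{taylor}
\sqrt{2T_I}=\sqrt m\,|\bar\xi_I|+O(L/\sqrt m)=|X(I)|+O(L/\sqrt m).
\end{equation}
An arbitrary admissible interval can be replaced by a grid interval by rounding its left endpoint down and its length up. This preserves admissibility and the index $j$, and moves each endpoint by less than $1/n$. On $\Omega$ it changes $|X(I)|-s(|I|)$ by $O(\sqrt{L/m})$. This proves \eqref{close}.

Put $V=\max(T_n,\tilde M_{<-j_0})$. In Steps 2 and 3 we prove that
\begin{equation}\label{goal}
\Prob(V\le q)=G_\vt(q)\big(1+o(L^2\rho)\big).
\end{equation}

\emph{Step 2: local exceptional events.} Partition $[0,1)$ into $\lfloor n^{3/4}\rfloor$ windows $W$ of equal length $w$. A superscript $W$ restricts a statistic to intervals with left endpoint in $W$. Define
\begin{align*}
E_W&=\{U^W_{\le j_0}>q\},\\
E'_W&=\bigcup_{|j|\le j_0}\{M^W_j>q\}\ \cup\bigcup_{|j|>j_0,\ j\le j_1}\{|M^W_j-q|\le\delta_j\}.
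\end{align*}
Lemma \ref{lem:short} gives $\Prob(E_W)=o(wL^2\rho)$. By \eqref{Boct}, the first union in $E'_W$ has probability $O(wL^{3/2}\rho\log L)$.

For $j$ in the second union put $s_j=s(2^j/n)$. For large $n$,
\[
2\delta_j\le q,\qquad\delta_j(q+s_j)\le1,\qquad e^{-q^2/2-qs_j}\le2^{|j|/4}\rho .
\]
The last bound holds because $\sqrt{2L}-s_j\le2|j|\log2/\sqrt{2L}$ and $q\le L^{1/4}$. Apply Lemma \ref{lem:anti} on $(q-2\delta_j,q+\delta_j]$, and \eqref{Boct} at level $q-2\delta_j$. The second union then has probability at most
\[
Cw\rho\sum_{|j|>j_0}\delta_j(L+|j|)^22^{|j|/4}\le Cw\rho L^32^{-j_0/4}=O(wL\rho).
\]
Altogether,
\begin{equation}\label{local}
\sum_W\big(\Prob(E_W)+\Prob(E'_W)\big)=o(L^2\rho).
\end{equation}

\emph{Step 3: gaining the factor $G_\vt(q)$.} For a function $S$ on the grid, let $H(S)$ be the maximum of $|S(I)|/\sqrt{|I|}-s(|I|)$ over admissible grid intervals with $n|I|>2^{j_2}$. Put $S_n(k/n)=n^{-1/2}\sum_{i\le k}\xi_i$. By \eqref{close} and \eqref{taylor}, the four quantities $H(S_n)$, $H(B)$, $U_{>j_2}$ and $M_{>j_2}$ are within $\eps_n$ of each other on $\Omega$.

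Suppose that $\Omega$ occurs and that exactly one of $\{V\le q\}$ and $\{M_\vt\le q\}$ occurs. Then $H(S_n)$ and $H(B)$ are both at most $q+\eps_n$. Moreover, either $|M_{>j_1}-q|\le\eps_n$ or some $E_W\cup E'_W$ occurs. Indeed, otherwise neither statistic has a violation with $|j|\le j_0$, and by \eqref{close} their remaining parts lie on the same side of $q$. Lemma \ref{lem:anti} bounds the probability of $|M_{>j_1}-q|\le\eps_n$ by $C\sqrt L\eps_n$. Hence
\begin{multline}\label{diff}
|\Prob(V\le q)-G_\vt(q)|\le C\sqrt L\eps_n\\
+\sum_W\Big[\Prob\big(E_W,\,H(S_n)\le q+\eps_n\big)+\Prob\big(E'_W,\,H(B)\le q+\eps_n\big)\Big].
\end{multline}

Let $(E,S)$ be $(E_W,S_n)$ or $(E'_W,B)$. The event $E$ depends only on the increments of $S$ in an interval of length $3w$. Replace these increments by independent copies, and call the result $S'$. Then $S'$ has the law of $S$ and is independent of $E$. By Bernstein's inequality, $\max|S-S'|\le C\sqrt{wL}$ on the grid with probability at least $1-n^{-2}$. In that case
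\[
|H(S)-H(S')|\le C\sqrt{wL}\,n^{1/4}\le\eps_n .
\]
Consequently,
\begin{equation}\label{resample}
\Prob\big(E,\,H(S)\le q+\eps_n\big)\le\Prob(E)\,\Prob\big(H(S)\le q+2\eps_n\big)+n^{-2}.
\end{equation}

Lemma \ref{lem:void}(a), applied at level $L^{-1/6}\le q$, shows that $\Prob(M_{\le j_2}\le q)\to1$. The Gaussian correlation inequality then gives $\Prob(M_{>j_2}\le q)\le2G_\vt(q)$. By Lemma \ref{lem:anti} and \eqref{notsmall},
\[
\Prob\big(H(S)\le q+2\eps_n\big)\le\Prob(M_{>j_2}\le q+3\eps_n)+n^{-2}\le2G_\vt(q)+C\sqrt L\eps_n\le3G_\vt(q).
\]
Insert this and \eqref{resample} into \eqref{diff}, and use \eqref{local}. The terms that are polynomially small in $n$ are negligible by \eqref{notsmall}. This proves \eqref{goal}.

\emph{Step 4: the correction term.} By independence,
\[
\Prob(V\le q)=\Prob(T_n\le q)\,\Prob(M_\vt[0,b]\le q),\qquad b=2^{-j_0-1}/n .
\]
Here $\sigma=s(b)=\sqrt{2L}+O(\log L/\sqrt L)$ and $q\le\sqrt\sigma$. Since $K+1\le n$, we also have $(K+1)b\le L^{-8}\le\sigma^{-2}$. So both parts of Lemma \ref{lem:void} apply, with $A=2$.

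We have $q\sigma\to\infty$, $q/\sigma\to0$ and $q(\sigma-\sqrt{2L})\to0$. By \eqref{Lambda}, both $\Lambda(0,b;q)$ and $\Lambda(a,b;q)$ are therefore equal to
\[
(1+o(1))\,c_0\sigma^4q^{-1}e^{-q^2/2-q\sigma}=(1+o(1))\Lambda_n(q).
\]
Together with \eqref{goal} this yields
\[
\frac{\Prob(T_n\le q)}{G_\vt(q)}=\big(1+o(q\Lambda_n(q))\big)\exp\{(1+o(1))\Lambda_n(q)\},
\]
which is the assertion. Deleting from $T_n$ some intervals with at most $2^{j_0}$ observations only makes $E_W$ smaller. The proof thus also covers $nc_n\le L^7$. \qed

\subsection{Proof of Theorem \ref{thm:rate}}
For large $n$ the data are generated by a function $\vt_n\in\Sc_n$ with the same values as $\vt$, whose segment lengths differ from those of $\vt$ by $O(1/n)$. A grid interval is admissible for $\vt$ exactly when it is admissible for $\vt_n$ and avoids the at most $K$ cells with a change-point of $\vt$ in their interior.

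The observations in these cells do not enter $T_n$. Redefine $\vt_n$ so that each such cell is a separate segment, with values in a fixed compact interval. Then $T_n$ has the law of the null statistic for $\vt_n$ with at most $K$ single cells deleted. As noted at the end of the previous proof, Theorem \ref{thm:main} applies to it, with $G_{\vt_n}$ in the denominator. The same is true, with no cell deleted, if admissibility is judged only at the sampling points.

We next compare $G_{\vt_n}$ with $G_\vt$ for $q\in Q_n$. By \eqref{Boct}, the single-cell segments contain a Brownian violation with probability $O(L^C/n)$. On a segment of length $\ell$, scaling shows that the supremum in \eqref{stat} has the law of
\[
\sup_{I\subset(0,1]}\big(|X(I)|-s(\ell|I|)\big),
\]
and different segments are independent. By \eqref{sfacts}, the supremum over the other segments of $\vt_n$ can thus be coupled with $M_\vt$ so that they differ by at most $C/n$. Lemma \ref{lem:anti} and \eqref{Boct}, applied to each dyadic range of lengths, give
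\[
\Prob(|M_\vt-q|\le C/n)\le\frac Cn\sum_{j\ge0}(q+s(2^{-j}))^4e^{-qs(2^{-j})/2}=O(L^C/n).
\]
Hence $|G_{\vt_n}(q)-G_\vt(q)|\le n^{-1/2}$ on $Q_n$ for large $n$. Theorem \ref{thm:main} now gives, uniformly on $Q_n$,
\begin{equation}\label{final}
\Prob(T_n\le q)-G_\vt(q)=\big(1+o(1+q)\big)G_\vt(q)\Lambda_n(q)+O(n^{-1/2}).
\end{equation}

The function $q\mapsto\gamma q^{-5}+q\sqrt{2L}$ is minimal at $q_n=(5\gamma/\sqrt{2L})^{1/6}$, which lies in $Q_n$ for large $n$. The minimum is
\[
\tfrac65(5\gamma)^{1/6}(2L)^{5/12}=\kappa L^{5/12}.
\]
By Theorem \ref{thm:tails}(b), the difference \eqref{final} at $q_n$ is $\exp\{-(\kappa+o(1))L^{5/12}\}$. This is the lower bound.

For the upper bound fix $0<\gamma'<\gamma$, and choose $q_0>0$ such that $G_\vt(q)\le e^{-\gamma'q^{-5}}$ for $q\le q_0$. On $Q_n$, the modulus of \eqref{final} is at most
\[
L^3\max\Big\{\exp\big(-(\gamma'/\gamma)^{1/6}\kappa L^{5/12}\big),\ \exp\big(-q_0\sqrt{2L}\big)\Big\}+O(n^{-1/2}).
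\]
To the left of $Q_n$ both distribution functions are at most $e^{-cL^{5/6}}$, by monotonicity, \eqref{final} and Theorem \ref{thm:tails}(b). To the right of $Q_n$ both upper tails are at most $e^{-cL^{1/2}}$, by Theorems \ref{thm:tails}(a) and \ref{thm:finite}. Let $\gamma'\uparrow\gamma$. \qed

\subsection{Proof of Corollary \ref{cor:cover}}
Put $u=q+s(r/n)$ and assume $T_n\le q$. Suppose that some $g\in\Sc_n$ with $T_n(Y,g)\le q$ has no change-point in $(\tau_k-r/n,\tau_k+r/n)$, and let $\hat\theta$ be its value there. The midpoint $\theta_*=(\theta_{k-1}+\theta_k)/2$ lies between $\hat\theta$ and one of $\theta_{k-1},\theta_k$. Call that value $\theta$. Let $I$ be the grid interval of length $r/n$ adjacent to $\tau_k$ on which $\vt=\theta$.

The function $T_I(\cdot)$ is nonnegative and convex. It is at most $u^2/2$ at $\theta$ and at $\hat\theta$, hence also at $\theta_*$. Its second derivative is at least $rv_0$ on $\Theta_0$. Therefore
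\[
u^2\ge T_I(\theta)+T_I(\theta_*)-2T_I\Big(\frac{\theta+\theta_*}2\Big)\ge\frac{rv_0(\theta-\theta_*)^2}4\ge\frac{rv_0\Delta^2}{16},
\]
contrary to \eqref{signal}. So every feasible function has a change-point in each of the $K$ disjoint intervals $(\tau_k-r/n,\tau_k+r/n)$. Since $\vt$ is feasible, $\hat K(q)=K$ and $\vt\in\Cc(q)$, and the bound on the locations follows. Conversely, $\vt\in\Cc(q)$ implies $T_n\le q$ by definition. \qed

\end{document}
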